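# Kernel-based Methods Under Covariate Shift Without Knowing the Target

Claude

*Autonomous unpublished manuscript*

## Abstract

For kernel methods with a general convex Lipschitz loss, the sharpest available rates under covariate shift assume that the importance ratio is known. We show that no information about the target distribution is needed. We construct one estimator from the source sample and a bound on the RKHS norm, and prove that it adapts to every target. If the ratio is bounded by $\alpha$, its squared error has the order of the classical bound for $n/(\alpha\log n)$ labeled target observations. This reduces the factor $\alpha^2$ in the bound of Feng et al. (2023) to $\alpha$ and removes their condition on the eigenfunctions. If the ratio has only a bounded second moment, the same estimator improves on the $\mathcal L^2$ rates they obtain with the true ratio. The conditional risk need only grow quadratically, so the results cover quantile regression with discontinuous conditional densities. We also prove that the logarithmic factor in both main theorems is unavoidable. The estimator takes exponential time, and we give a convex variant for the case where unlabeled target inputs are available.

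## 1 Introduction

A predictor is often trained on one population and used on another. Under covariate shift, the two populations share the conditional law of the response but have different input distributions (Shimodaira, 2000). The usual correction weights each training loss by the importance ratio $\phi$, the density of the target inputs with respect to the source inputs. This ratio is rarely known, and the target may not even have been chosen at training time.

Feng et al. (2023) study the problem in a reproducing kernel Hilbert space (RKHS) for general convex Lipschitz losses. Suppose the eigenvalues of the kernel under the target decay like $j^{-2r}$ and the eigenfunctions are bounded. When $\phi\le\alpha$, they bound the squared error of the unweighted estimator by $(\alpha^2\log n/n)^{2r/(2r+1)}$. When $\phi$ has second moment at most $\beta^2$, their exponent for this estimator falls to $2r/(6r+1)$. Their truncated importance ratio weighted (TIRW) estimator attains $(\beta^2\log^2n/n)^{2r/(2r+1)}$, but it uses the true ratio. They leave the case of an unknown ratio open.

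**Our contributions.** We settle this case for the $\mathcal L^2$-error without estimating the ratio.

1. A single estimator, which uses no target data and knows neither $\phi$, $\alpha$, $\beta$ nor the spectrum, attains $(\alpha\log n/n)^{2r/(2r+1)}$ in the bounded case and $(\beta^2/n)^{2r/(2r+1)}\log n$ in the second moment case. These rates are instances of two theorems that hold for all bounded kernels (Theorems 1 and 2).
2. The logarithm in these theorems cannot be reduced. In the second moment case with finite rank or exponential decay, even an estimator that knows the target cannot improve the rate at the same confidence level (Theorem 3).
3. With unlabeled target inputs, one semidefinite program and one weighted fit suffice, and in the bounded case the logarithm leaves the leading term (Theorem 4).

The main obstacle is that a general loss offers no linearization. The analysis of a weighted fit controls its error only in the norm given by its own weights, and there are too many weightings to control them all by a union bound. We show that it suffices to control weightings supported on few sample points. Every other weighting is reduced to these by sparsifying all its dyadic level sets jointly.

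**Related work.** The closest results fall into three groups.

**Kernel methods under covariate shift.** For the squared loss and $\phi\le\alpha$, Ma et al. (2023) obtain $(\alpha\log n/n)^{2r/(2r+1)}$ with a penalty tuned to the target, and a minimax lower bound without the logarithm. For unbounded ratios they use the true weights, as do Gogolashvili et al. (2023). Wang (2023) tunes kernel ridge regression with unlabeled target inputs. Weill and Wang (2026) extend this to generalized linear models, up to polylogarithmic factors. They assume a log-partition function with Lipschitz second derivative, as well as bounded eigenfunctions and polynomial eigenvalue decay under both distributions. We need none of these conditions in Theorems 1 and 2. The last two papers measure the shift through covariance operators, which can be more favorable than the ratio, and we do not recover that refinement.

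**Estimated weights and target-independent prediction.** Liu et al. (2026) estimate an unbounded ratio for the squared loss. They require target inputs, a smoothness condition on a relative ratio, and more than two moments. Learning one predictor for many populations is the aim of universal adaptability (Kim et al., 2022) and multi-group learning (Rothblum and Yona, 2021). There the shifts belong to a prescribed class whose complexity enters the guarantee. We prescribe no class.

**Tools.** Choosing a function consistent with many preliminary estimates is in the spirit of Lepski (1991), and counting sparse subsets of the sample comes from sample compression (Littlestone and Warmuth, 1986). Linear-size spectral sparsification is due to Batson et al. (2012) and was used in active regression by Chen and Price (2019). We rely on the strengthening by Kyng et al. (2020) of the theorem of Marcus et al. (2015).

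**Notation.** Throughout, $n\ge3$, and $a\ge1$ is a fixed confidence exponent. Unless stated otherwise, $C$ depends only on $a$ and on the ratio $c_L/c_0$ defined below. We write $\|b\|_0$ for the number of nonzero entries of $b$, and $\preceq$ for the order on self-adjoint operators. A scalar added to an operator is a multiple of the identity.

## 2 Problem formulation

### 2.1 Learning with a convex Lipschitz loss

Let $K$ be a measurable kernel on $\mathcal X$ with separable RKHS $\mathcal H_K$ and closed unit ball $\mathcal B$. Write $k_x=K(x,\cdot)$. The loss $L(y,\cdot)$ is convex and $c_L$-Lipschitz on $[-1,1]$. The check, Huber, logistic and hinge losses qualify, as does the squared loss with bounded responses. We wish to estimate the function $f^*$ that minimizes the conditional risk.

### 2.2 Errors under the source and target distributions

We observe $n$ independent pairs $(x_i,y_i)$, with $x_i\sim P^S$ and $y_i\sim P_{y|x_i}$. A target is any distribution $P^T\ll P^S$, and its importance ratio is $\phi=dP^T/dP^S$. For $I\in\{S,T\}$, let $E_I$ denote expectation when $x\sim P^I$, and put

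$$
\|g\|_I^2=E_I[g(x)^2],\qquad \mathcal E_T(f)=E_T\big[L(y,f(x))-L(y,f^*(x))\big].
$$

Our main criterion is $\|f-f^*\|_T^2$. We also discuss the excess risk $\mathcal E_T(f)$.

### 2.3 Kernel-based estimation from the source sample alone

Write $k_i=k_{x_i}$. For $v\in[0,\infty)^n$ and $\nu>0$, define

$$
G_v=\sum_{i=1}^n v_i\,k_i\otimes k_i,\qquad |g|_v^2=\sum_{i=1}^n v_ig(x_i)^2,\qquad V(v,\nu)=\sum_{i=1}^n v_i^2\langle k_i,(G_v+\nu)^{-1}k_i\rangle .
$$

The weighted fit is

$$
\tilde f_v\in\operatorname*{argmin}_{f\in\mathcal B}\sum_{i=1}^n v_iL(y_i,f(x_i)).\tag{1}
$$

For $b\in[0,\infty)^n$, set

$$
\rho(b)=\inf\Big\{\nu+V(v,\nu)+\|v\|_\infty\|b\|_0\log n\ :\ v\ge0,\ \nu>0,\ G_b\preceq G_v+\nu\Big\}.\tag{2}
$$

The first two terms bound the error of $\tilde f_v$ in the seminorm $|\cdot|_b$. The third pays for a union bound over vectors as sparse as $b$. A feasible pair has $\|G_b\|\le n\|v\|_\infty+\nu$ when $K(x,x)\le1$, so

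$$
\rho(b)\ge\|G_b\|/n.\tag{3}
$$

Call $b\ne0$ a *probe* if $b_iK(x_i,x_i)\in\{0,1,\dots,n^2\}$ for all $i$, and $b_i=0$ whenever $K(x_i,x_i)=0$. For each probe, fix a feasible pair $(v(b),\nu(b))$ in (2) with value at most $2\rho(b)$. For instance, take the first one in an enumeration of the rational pairs. This choice depends only on the inputs. Our estimator is

$$
\widehat f\in\operatorname*{argmin}_{f\in\mathcal B}\ \max_{b\text{ probe}}\ \frac{|f-\tilde f_{v(b)}|_b^2}{\rho(b)},\tag{4}
$$

with $\widehat f=0$ if there is no probe. Problems (1) and (4) have solutions in the span of $k_1,\dots,k_n$, and any measurable choice may be used. There are exponentially many probes, so (4) is a statistical construction and not a practical algorithm.

## 3 Main results

**Assumption 1.** $K(x,x)\le1$ for all $x$, and $f^*\in\mathcal B$.

**Assumption 2.** There is $c_0>0$ such that, for $P^S$-almost every $x$ and all $t\in[-1,1]$,

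$$
E\big[L(y,t)-L(y,f^*(x))\mid x\big]\ge c_0\,(t-f^*(x))^2 .
$$

Other known bounds on $K$ and $\|f^*\|_K$ reduce to Assumption 1 by rescaling. For the check loss, Assumption 2 holds if the conditional density is bounded below on a neighborhood of the quantile of fixed width.

Assumption 2 is the pointwise form of Assumption 2 in Feng et al. (2023). Their condition, applied to functions that differ from $f^*$ on small sets, implies ours. Their proofs use it only for $f\in\mathcal H_K$, and ours is stronger than that restricted version.

Let $\Sigma_T=E_T[k_x\otimes k_x]$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$, with eigenfunctions $\psi_j$ normalized in $\mathcal L^2(P^T)$. Define the leverage function and the effective dimension by

$$
\ell_\lambda(x)=\langle k_x,(\Sigma_T+\lambda)^{-1}k_x\rangle,\qquad N(\lambda)=E_T[\ell_\lambda(x)]=\sum_j\frac{\mu_j}{\mu_j+\lambda}.
$$

The parameter $\lambda$ appears only in the analysis.

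### 3.1 Convergence rate for bounded ratios

**Theorem 1.** *Under Assumptions 1–2, for every target with $\phi\le\alpha$ and every $\lambda>0$, with probability at least $1-n^{-a}$,*

$$
\|\widehat f-f^*\|_T^2\le C\Big(\lambda+\frac{\alpha N(\lambda)\log n}{n}\Big).
$$

In this notation, the critical inequality in Theorem 1 of Feng et al. (2023) reads $\alpha^2N(\lambda)\log n/n\lesssim\lambda$. That theorem also assumes bounded eigenfunctions and a penalty chosen from $\alpha$ and the $\mu_j$.

We always have $\mathcal E_T(\widehat f)\le c_L\|\widehat f-f^*\|_T$. As in their Corollary 1, a faster bound follows from an upper growth condition.

**Assumption 3.** $\mathcal E_T(f)\le c_0'\|f-f^*\|_T^2$ for all $f\in\mathcal B$.

Under Assumption 3, each of our upper bounds on the squared error, multiplied by $c_0'$, also bounds the excess risk.

We consider three spectral classes: rank at most $D$; polynomial decay $\mu_j\le c_1j^{-2r}$ with $r>1/2$; and exponential decay $\mu_j\le c_1e^{-c_2j}$. Constants in the corollaries may also depend on $c_1,c_2,r$.

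**Corollary 1.** *In the setting of Theorem 1, with probability at least $1-n^{-a}$, the error $\|\widehat f-f^*\|_T^2$ in the three classes is at most, respectively,*

$$
C\frac{\alpha D\log n}{n},\qquad C\Big(\frac{\alpha\log n}{n}\Big)^{\frac{2r}{2r+1}},\qquad C\frac{\alpha\log^2n}{n}.
$$

### 3.2 Convergence rate for unbounded ratios

The next theorem concerns the same estimator and places no moment condition on $\phi$.

**Theorem 2.** *Under Assumptions 1–2, take any target and any $\lambda>0$ such that*

$$
E_T\Big[\min\Big\{\frac{\phi(x)}{n\lambda},1\Big\}\,\ell_\lambda(x)\Big]\le\frac12.\tag{5}
$$

*Then, with probability at least $1-n^{-a}$,*

$$
\|\widehat f-f^*\|_T^2\le C\lambda\log n.
$$

**Corollary 2.** *Suppose in addition that $E_S[\phi^2]\le\beta^2$ and $\sup_j\|\psi_j\|_\infty\le c_\psi$. Then (5) holds whenever $2c_\psi^2\beta^2N(\lambda)\le n\lambda$. With probability at least $1-n^{-a}$, the error in the three classes is at most, respectively,*

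$$
C\frac{\beta^2D\log n}{n},\qquad C\Big(\frac{\beta^2}{n}\Big)^{\frac{2r}{2r+1}}\log n,\qquad C\frac{\beta^2\log^2n}{n},
$$

*where $C$ may depend on $c_\psi$. For an arbitrary spectrum, the error is $O(\delta_n^2)$, where $\delta_n$ is the critical radius of the TIRW estimator in Theorem 3 of Feng et al. (2023).*

Theorem 2 also applies outside their assumptions. If $E_S[\phi^q]\le m_q$ for some $q\in(1,2)$, then $\min\{u,1\}\le u^{q-1}$ shows that $2c_\psi^2m_qN(\lambda)\le(n\lambda)^{q-1}$ implies (5). If $E_S[\phi^2]\le\beta^2$ but the eigenfunctions are unbounded, then $\ell_\lambda\le1/\lambda$ allows $\lambda=\beta\sqrt{2/n}$.

**Table 1.** Bounds on the squared target error. The unweighted and TIRW rows are from Feng et al. (2023). Both are tuned to the target, and TIRW uses the true ratio.

| Case | Estimator | Rank $D$ | Polynomial decay | Exponential decay |
|---|---|---|---|---|
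| Bounded | Unweighted | $\frac{\alpha^2D\log n}{n}$ | $(\frac{\alpha^2\log n}{n})^{\frac{2r}{2r+1}}$ | $\frac{\alpha^2\log^2n}{n}$ |
| | TIRW | $\frac{\alpha D\log^2n}{n}$ | $(\frac{\alpha\log^2n}{n})^{\frac{2r}{2r+1}}$ | $\frac{\alpha\log^3n}{n}$ |
| | **Estimator (4)** | $\frac{\alpha D\log n}{n}$ | $(\frac{\alpha\log n}{n})^{\frac{2r}{2r+1}}$ | $\frac{\alpha\log^2n}{n}$ |
| Second moment | Unweighted | $(\frac{\beta^4D\log n}{n})^{1/3}$ | $(\frac{\beta^4\log n}{n})^{\frac{2r}{6r+1}}$ | $(\frac{\beta^4\log^2n}{n})^{1/3}$ |
| | TIRW | $\frac{\beta^2D\log^2n}{n}$ | $(\frac{\beta^2\log^2n}{n})^{\frac{2r}{2r+1}}$ | $\frac{\beta^2\log^3n}{n}$ |
| | **Estimator (4)** | $\frac{\beta^2D\log n}{n}$ | $(\frac{\beta^2}{n})^{\frac{2r}{2r+1}}\log n$ | $\frac{\beta^2\log^2n}{n}$ |

### 3.3 Lower bounds

An estimator is *source-only* if it does not depend on the target. It may know $P^S$ and need not take values in $\mathcal H_K$.

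**Theorem 3.** *Let $L(y,t)=|y-t|$. The following problems satisfy Assumptions 1–2 with absolute constants, and those in (i) and (ii) also satisfy Assumption 3.*

*(i) Let $\alpha\ge2$, let $d\ge1$ and $M\ge2$ be integers, and suppose that $p=d\log M/(32n)$ satisfies $dp\max\{2M,\alpha\}\le1$. There are a kernel and a source whose covariance operator has $dM$ nonzero eigenvalues, all equal to $p$, with the following property. For every source-only $\bar f$, there are $f^*$ and a target with $\phi\le\alpha$, rank $d$ and $\mu_1=\dots=\mu_d=\alpha p$, such that*

$$
P\Big(\|\bar f-f^*\|_S^2\le M^{3/4}p\ \text{ and }\ \|\bar f-f^*\|_T^2\le\frac{\alpha p}{4}\Big)\le4M^{-1/16}.
$$

*(ii) Let $\beta^2\ge2$, let $d\ge2$ be a power of two, and let $\mu_1\ge\dots\ge\mu_d>0$ have sum at most one. There are a kernel, a source and a target with this spectrum, $|\psi_j|=1$ and $E_S[\phi^2]\le\beta^2$, such that every estimator $\bar f$, even one that knows both input distributions, satisfies for some $f^*$*

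$$
P\Big(\|\bar f-f^*\|_T^2\ge\frac14\min\Big\{\mu_d,\frac{\beta^2d\log n}{2n}\Big\}\Big)\ge\frac1{4\sqrt n}.
$$

*(iii) Let $K\equiv1$ and let $P^S$ be uniform on $[0,1]$. For every source-only $\bar f$, there are a conditional law and a target with $E_S[\phi^2]\le6$ such that $\mathcal E_T(\bar f)\ge cn^{-3/4}$ with probability at least $1/4$. Here $c>0$ is absolute.*

To read these bounds, fix $\epsilon>0$ and let $2\le\alpha,\beta^2\le n^{1-\epsilon}$. For finite rank, also let $D\ge2$ and $\alpha D^2,\beta^2D^2\le n^{1-\epsilon}$. Section A.5 gives the parameter choices.

By (i), no source-only estimator satisfies Theorem 1 or Theorem 2 with $o(\log n)$ in place of $\log n$. Moreover, all three rates in Corollary 1 are optimal among source-only estimators that satisfy Theorem 1 in the absence of shift. This is analogous to the conflict between global and local risks found by Cai et al. (2007).

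By (ii), the finite rank and exponential rates in Corollary 2 are minimax optimal at confidence $1-n^{-a}$, even if $\phi$ is known. For polynomial decay, a gap of $(\log n)^{1/(2r+1)}$ remains.

The TIRW estimator has excess risk $O(\log^2n/n)$ in rank one without Assumption 3. We do not recover that conclusion, and (iii) shows that no source-only estimator can.

### 3.4 A convex method with unlabeled target inputs

Suppose we also observe $n$ independent target inputs $x_i^T$, and let $G^T=\sum_ik_{x_i^T}\otimes k_{x_i^T}$. Using the inputs only, choose a feasible pair $(\hat v,\hat\nu)$ whose value is within a factor two of

$$
\inf\Big\{\nu+V(v,\nu)+\|v\|_\infty\log n\ :\ v\ge0,\ \nu\ge1,\ G^T\preceq G_v+\nu\Big\}.\tag{6}
$$

Each summand $\langle v_ik_i,(G_v+\nu)^{-1}v_ik_i\rangle$ of $V$ is a matrix-fractional function of arguments linear in $(v,\nu)$. By Schur complements, (6) is a semidefinite program of polynomial size on the span of the $2n$ kernel sections. Choosing weights by comparing second-moment operators is related to discrepancy minimization (Cortes and Mohri, 2014).

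**Theorem 4.** *Under Assumptions 1–2, for each $\lambda>0$, each of the following holds with probability at least $1-n^{-a}$:*

$$
\|\tilde f_{\hat v}-f^*\|_T^2\le
\begin{cases}
C\big(\lambda+\alpha\{N(\lambda)+\log n\}/n\big)&\text{if }\phi\le\alpha,\\
C(\lambda+1/n)\log n&\text{if (5) holds.}
\end{cases}
$$

Under polynomial decay, the first bound is of order $(\alpha/n)^{2r/(2r+1)}+\alpha\log n/n$. Its first term is the minimax lower bound of Ma et al. (2023, Theorem 2).

## 4 Conclusion

For convex Lipschitz losses with quadratic growth, the $\mathcal L^2$ rates previously obtained with the true importance ratio can be improved without any information about the target. Two questions remain. We do not know whether a source-only estimator with these guarantees can be computed in polynomial time. We also leave open the factor $(\log n)^{1/(2r+1)}$ for polynomial decay under a second moment condition.

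## Appendix A. Technical proofs

Section A.1 controls the error on sparse weightings, and Section A.2 reduces general weightings to sparse ones. Section A.3 combines them into an oracle inequality, from which Section A.4 derives the main theorems. Throughout, $h=\widehat f-f^*$, so $\|h\|_K\le2$. Note that $|g|_v^2=\langle g,G_vg\rangle$.

### A.1 Weighted fits and probes

We use the functional Hoeffding inequality (Wainwright, 2019, Theorem 3.26). Let $Z=\sup_g\sum_i\varphi_{i,g}(y_i)$ with independent $y_i$. If $\varphi_{i,g}$ takes values in an interval of length $l_{i,g}$, then $Z\le EZ+2\big(t\sup_g\sum_il_{i,g}^2\big)^{1/2}$ with probability at least $1-e^{-t}$.

**Lemma 1.** *Condition on the inputs, and fix $v\ge0$ and $\nu,t>0$. With probability at least $1-e^{-t}$,*

$$
|\tilde f_v-f^*|_v^2\le C\{\nu+V(v,\nu)+\|v\|_\infty t\}.
$$

**Proof.** This is the standard localization argument, with expectations conditional on the inputs. Let $\Delta_i(g)=L(y_i,f^*(x_i)+g(x_i))-L(y_i,f^*(x_i))$. For $s\ge\sqrt\nu$, put

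$$
\mathcal G=\{g\in\mathcal B-f^*:|g|_v\le s\},\qquad Z=\sup_{g\in\mathcal G}\sum_iv_i\{E\Delta_i(g)-\Delta_i(g)\}.
$$

Every $g\in\mathcal G$ has $\langle g,(G_v+\nu)g\rangle\le5s^2$. With Rademacher signs $\sigma_i$, symmetrization, contraction and Cauchy–Schwarz give

$$
EZ\le4c_LE\sup_{g\in\mathcal G}\Big|\sum_i\sigma_iv_ig(x_i)\Big|
\le4\sqrt5\,c_Ls\,E\Big\|(G_v+\nu)^{-1/2}\sum_i\sigma_iv_ik_i\Big\|
\le4\sqrt5\,c_Ls\sqrt{V(v,\nu)}.
$$

The $i$th summand of $Z$ ranges over an interval of length $2c_Lv_i|g(x_i)|$. The squares of these lengths sum to at most $4c_L^2\|v\|_\infty s^2$. Hence, for an absolute constant $C_1$, with probability at least $1-e^{-t}$,

$$
Z\le C_1c_Ls\{V(v,\nu)+\|v\|_\infty t\}^{1/2}.
$$

Choose $s^2=\nu+(C_1c_L/c_0)^2\{V(v,\nu)+\|v\|_\infty t\}$, so that $Z<c_0s^2$. By Assumption 2, $\sum_iv_i\Delta_i(g)\ge c_0s^2-Z>0$ for all $g\in\mathcal G$ with $|g|_v=s$.

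Suppose that $\tilde g=\tilde f_v-f^*$ had $|\tilde g|_v>s$. Then $g=s\tilde g/|\tilde g|_v$ would lie in $\mathcal G$ and have $|g|_v=s$. Convexity and the optimality of $\tilde f_v$ would give $\sum_iv_i\Delta_i(g)\le0$, a contradiction. ∎

**Lemma 2.** *With probability at least $1-n^{-a}$, simultaneously for all $b,v\in[0,\infty)^n$ and $\nu>0$ with $G_b\preceq G_v+\nu$,*

$$
|h|_b^2\le C\{\nu+V(v,\nu)+\|v\|_\infty\|b\|_0\log n\}.
$$

**Proof.** We must show $|h|_b^2\le C\rho(b)$ for all $b\ge0$. Condition on the inputs. For each probe $b$, apply Lemma 1 to $(v(b),\nu(b))$ with $t=(a+4)\|b\|_0\log n$. At most $n^{3m}$ probes have $\|b\|_0=m$, so the total failure probability is at most $\sum_{m\ge1}n^{-(a+1)m}\le n^{-a}$. Outside this event, every probe satisfies

$$
|\tilde f_{v(b)}-f^*|_b^2\le|\tilde f_{v(b)}-f^*|_{v(b)}^2+4\nu(b)\le C\rho(b).
$$

Thus the objective in (4) is at most $C$ at $f^*$, and hence at $\widehat f$. The triangle inequality gives $|h|_b^2\le4C\rho(b)$ for all probes.

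Now take any $b\ge0$ with $G_b\ne0$, the other case being trivial. Both $|h|_b^2$ and $\rho(b)$ are positively homogeneous of degree one in $b$. We may therefore assume $\max_ib_iK(x_i,x_i)=n^2$, and then $\rho(b)\ge n$ by (3). Round each $b_iK(x_i,x_i)$ down to an integer to obtain a probe $b'\le b$. We have $\rho(b')\le\rho(b)$ and $h(x_i)^2\le4K(x_i,x_i)$. Therefore

$$
|h|_b^2\le|h|_{b'}^2+4n\le(4C+4)\rho(b).\qquad∎
$$

### A.2 Joint sparsification

Theorem 1.4 of Kyng et al. (2020) states the following. Let $z_i$ be finitely many vectors in a finite-dimensional space, and let $\xi_i$ be independent random variables with finite support. Then there are values $s_i$ in the support of $\xi_i$ such that

$$
\Big\|\sum_i(s_i-E\xi_i)\,z_i\otimes z_i\Big\|\le4\Big\|\sum_i\operatorname{Var}(\xi_i)\,(z_i\otimes z_i)^2\Big\|^{1/2}.\tag{7}
$$

We use it to sparsify $J$ layers with a total error that does not grow with $J$.

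**Lemma 3.** *Let $u^1,\dots,u^J\in[0,\infty)^n$ have disjoint supports and sum $w$. Let $A,B_1,\dots,B_J$ be positive, boundedly invertible operators with $G_w\preceq A$ and $G_{u^j}\preceq B_j\preceq A$. Put $d_j=\operatorname{tr}(B_j^{-1}G_{u^j})$. There are $b^1,\dots,b^J\in[0,\infty)^n$ such that*

$$
G_w\preceq\sum_jG_{b^j}+\tfrac12A,\qquad G_{b^j}\preceq2B_j,\qquad\|b^j\|_0\le1152(1+d_j).
$$

**Proof.** Discard the indices with $w_ik_i=0$, and let $I_j$ be the remaining support of $u^j$. For $i\in I_j$, put $\tau_i=w_i\langle k_i,B_j^{-1}k_i\rangle>0$, so that $\sum_{i\in I_j}\tau_i=d_j$. Define

$$
z_i=\Big(\sqrt{w_i}A^{-1/2}k_i,\ \ \iota_j\big(\sqrt{w_i}B_j^{-1/2}k_i\big),\ \ \sqrt{\tau_i/(1+d_j)}\,e_j\Big)\in\mathcal H_K\oplus\mathcal H_K^J\oplus\mathbb R^J,
$$

where $\iota_j$ places a vector in the $j$th copy of $\mathcal H_K$. These vectors span a finite-dimensional space.

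Since $A^{-1}\preceq B_j^{-1}$, we have $\|z_i\|^2\le3\tau_i$. The three diagonal blocks of the positive operator $\sum_iz_i\otimes z_i$ are

$$
A^{-1/2}G_wA^{-1/2},\qquad\bigoplus_jB_j^{-1/2}G_{u^j}B_j^{-1/2},\qquad\operatorname{diag}\Big(\frac{d_j}{1+d_j}\Big).
$$

Each has norm at most one, so $\|\sum_iz_i\otimes z_i\|\le3$.

Let $p_i=\min\{1,576\tau_i\}$. Let $\xi_i$ equal $1/p_i$ with probability $p_i$, and zero otherwise. Then $E\xi_i=1$ and $\operatorname{Var}(\xi_i)\le1/(576\tau_i)$, so the right side of (7) is at most $4\sqrt{9/576}=1/2$. Take the resulting $s_i$, and set $b_i^j=s_iw_i\mathbf 1\{i\in I_j\}$.

Compressing (7) to the first block proves the first claim. The second block gives $G_{b^j}\preceq G_{u^j}+B_j/2\preceq2B_j$. The third gives $\sum_{i\in I_j}s_i\tau_i\le d_j+(1+d_j)/2\le2(1+d_j)$. Every nonzero $s_i$ satisfies $s_i\tau_i\ge1/576$, which proves the last claim. ∎

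### A.3 An oracle inequality for all weight functions

For a bounded measurable $w\ge0$, let $\Sigma_w=E_S[w(x)\,k_x\otimes k_x]$. In $G_w$, $|\cdot|_w$ and $V(w,\nu)$, we identify $w$ with its vector of sample values.

**Lemma 4.** *There is $C_0=C_0(a)$ with the following property. Let $0\le u\le v\le\gamma$ be fixed functions, let $\nu\ge C_0\gamma\log n>0$, and put $B=G_v+\nu$ and $\bar B=n\Sigma_v+\nu$. With probability at least $1-n^{-a}$,*

$$
\tfrac12\bar B\preceq B\preceq\tfrac32\bar B,\qquad
\operatorname{tr}(B^{-1}G_u)\le4n\operatorname{tr}(\bar B^{-1}\Sigma_u)+2,\qquad
V(v,\nu)\le4n\operatorname{tr}(\bar B^{-1}\Sigma_{v^2})+2\gamma.
$$

**Proof.** We use the intrinsic Bernstein inequality (Tropp, 2015, Theorem 7.7.1, applied to both signs). Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le\varepsilon$ and $\sum_iEX_i^2\preceq W$. For $t\ge\|W\|^{1/2}+\varepsilon/3$,

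$$
P\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le\frac{8\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+\varepsilon t/3}\Big).
$$

Take $Y_i=v(x_i)(\bar B^{-1/2}k_i)\otimes(\bar B^{-1/2}k_i)$, $X_i=Y_i-EY_i$ and $\varepsilon=\gamma/\nu$. For a fixed unit vector $e$, take $W=\varepsilon(\sum_iEY_i+e\otimes e)$. Then $\varepsilon\le\|W\|\le2\varepsilon$ and $\operatorname{tr}W\le\varepsilon(n+1)$.

These bounds persist under compression to any finite-dimensional subspace containing $e$. Passing to an increasing limit of such subspaces gives

$$
P\Big(\Big\|\sum_iX_i\Big\|>\frac12\Big)\le8(n+1)e^{-1/(18\varepsilon)}\le n^{-a}/3
$$

for large $C_0$. This proves the first claim.

On that event $B^{-1}\preceq2\bar B^{-1}$. The other two quantities are then at most

$$
2\sum_iu(x_i)\langle k_i,\bar B^{-1}k_i\rangle\qquad\text{and}\qquad2\sum_iv(x_i)^2\langle k_i,\bar B^{-1}k_i\rangle,
$$

whose summands lie in $[0,\varepsilon]$ and $[0,\gamma\varepsilon]$, respectively. For independent $\zeta_i\in[0,c]$, Chernoff's bound gives $P(\sum\zeta_i>2\sum E\zeta_i+ct)\le e^{-t}$. Apply it to both sums with $t=1/\varepsilon$. ∎

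**Proposition 1.** *Fix a measurable $w:\mathcal X\to[0,\gamma]$, a number $\lambda>0$ and an integer $1\le J\le n$. Put*

$$
N_w=\operatorname{tr}\{(\Sigma_w+\lambda)^{-1}\Sigma_w\},\qquad V_w=\operatorname{tr}\{(\Sigma_w+\lambda)^{-1}\Sigma_{w^2}\}.
$$

*With probability at least $1-n^{-a}$,*

$$
E_S[wh^2]\le C\Big\{J\Big(\lambda+\frac{V_w}n\Big)+\frac{\log n}n\big(\gamma+V_w+2^{-J}\gamma N_w\big)\Big\}.
$$

**Proof.** *Step 1: layers.* Let $\gamma_j=2^{1-j}\gamma$. Define

$$
u^j=w\mathbf 1\{\gamma_j/2<w\le\gamma_j\}\ \ (j<J),\qquad u^J=w\mathbf 1\{w\le\gamma_J\},
$$

$$
v^j=\min\{w,\gamma_j\},\qquad\nu_j=n\lambda+C_0(a+2)\,\gamma_j\log n,
$$

where $C_0(a+2)$ is the constant of Lemma 4 at exponent $a+2$. Put $B_j=G_{v^j}+\nu_j$ and $\bar B_j=n\Sigma_{v^j}+\nu_j$. We work on the event where Lemma 2 holds and Lemma 4 holds for every $(u^j,v^j,\gamma_j,\nu_j)$, all with exponent $a+2$. Its probability is at least $1-(n+1)n^{-a-2}\ge1-n^{-a}$.

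*Step 2: heavy layers have small dimension.* For $s\ge0$, let

$$
\Psi(s)=\operatorname{tr}\{(\Sigma_w+\lambda)^{-1}\Sigma_{w\mathbf 1\{w>s\}}\}.
$$

This function is nonincreasing, with $\Psi(0)=N_w$ and $\int_0^\infty\Psi=V_w$. We claim that

$$
n\operatorname{tr}\big(\bar B_j^{-1}\Sigma_{v^j\mathbf 1\{w>s\}}\big)\le\Psi(s)\qquad(0\le s<\gamma_j).\tag{8}
$$

Let $Q=\lambda+\Sigma_{w\mathbf 1\{w\le s\}}$, $H=\Sigma_{w\mathbf 1\{w>s\}}$ and $H'=\Sigma_{v^j\mathbf 1\{w>s\}}\preceq H$. Since $v^j=w$ on $\{w\le s\}$, we have $\bar B_j\succeq n(Q+H')$. So the left side of (8) is at most $\operatorname{tr}\{(Q+H')^{-1}H'\}$.

This trace equals $\sum_l\eta_l/(1+\eta_l)$, where $\eta_l$ are the eigenvalues of $Q^{-1/2}H'Q^{-1/2}$. By the min-max principle, it does not decrease when $H'$ is replaced by $H$. That replacement gives $\Psi(s)$, which proves (8).

Now $(v^j)^2=\int_0^{\gamma_j}v^j\mathbf 1\{w>s\}\,ds$. Integrating (8) and using Lemma 4, we obtain

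$$
V(v^j,\nu_j)\le4V_w+2\gamma_j.\tag{9}
$$

Let $d_j=\operatorname{tr}(B_j^{-1}G_{u^j})$. For $j<J$ we have $u^j\le v^j\mathbf 1\{w>\gamma_j/2\}$, so $d_j\le4\Psi(\gamma_j/2)+2$. Likewise $d_J\le4\Psi(0)+2$. Since $\gamma_j\Psi(\gamma_j/2)\le4\int_{\gamma_j/4}^{\gamma_j/2}\Psi$ and $\sum_j\gamma_j\le2\gamma$,

$$
\sum_{j=1}^J\gamma_j(1+d_j)\le C\big(\gamma+V_w+2^{-J}\gamma N_w\big).\tag{10}
$$

*Step 3: reduction to sparse weightings.* Apply Lemma 3 with $A=B_1=G_w+\nu_1$. Its hypotheses hold because $u^j\le v^j\le w$ and $\nu_j\le\nu_1$. Its first conclusion gives

$$
|h|_w^2\le\sum_j|h|_{b^j}^2+\tfrac12\big(|h|_w^2+4\nu_1\big).
$$

Its second conclusion allows us to apply Lemma 2 to $(b^j/2,v^j,\nu_j)$. With the bound on $\|b^j\|_0$, this yields

$$
|h|_w^2\le4\nu_1+C\sum_{j=1}^J\big\{\nu_j+V(v^j,\nu_j)+\gamma_j(1+d_j)\log n\big\}.
$$

Finally, $nE_S[wh^2]\le\langle h,\bar B_1h\rangle\le2|h|_w^2+8\nu_1$. Substituting (9), (10) and $\sum_j\nu_j\le Jn\lambda+C\gamma\log n$ completes the proof. ∎

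### A.4 Proofs of Theorems 1 and 2 and the corollaries

**Proof of Theorem 1.** If $N(\lambda)\le1/2$, then $\mu_1\le\lambda$, and so $\|h\|_T^2\le4\lambda$. Otherwise, apply Proposition 1 with $w=\phi$, $\gamma=\alpha$ and $J=1$. Here $N_w=N(\lambda)$, $V_w\le\alpha N(\lambda)$ and $\gamma\le2\alpha N(\lambda)$. ∎

**Proof of Theorem 2.** Take $\gamma=n\lambda$ and $w=\phi\mathbf 1\{\phi\le\gamma\}$. The positive operator $(\Sigma_T+\lambda)^{-1/2}(\Sigma_T-\Sigma_w)(\Sigma_T+\lambda)^{-1/2}$ has trace $E_T[\mathbf 1\{\phi>\gamma\}\ell_\lambda]$, which is at most $1/2$ by (5). Hence

$$
\Sigma_T+\lambda\preceq2(\Sigma_w+\lambda).\tag{11}
$$

By (11) and (5),

$$
V_w\le2E_S[w^2\ell_\lambda]=2E_T[\phi\mathbf 1\{\phi\le\gamma\}\ell_\lambda]\le n\lambda.
$$

Also $N_w\le\operatorname{tr}(\Sigma_w)/\lambda\le n$. Proposition 1 with $J=\lceil\log_2n\rceil$ gives $E_S[wh^2]\le C\lambda\log n$. By (11), $\|h\|_T^2\le2E_S[wh^2]+8\lambda$. ∎

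**Proof of the corollaries.** In the three classes we have, respectively, $N(\lambda)\le D$, $N(\lambda)\le C\lambda^{-1/(2r)}$, and $N(\lambda)\le C\log n$ for $\lambda\ge1/n$. Corollary 1 follows by taking $\lambda$ equal to the stated rate.

For Corollary 2, note that $\ell_\lambda=\sum_j\mu_j(\mu_j+\lambda)^{-1}\psi_j^2\le c_\psi^2N(\lambda)$ holds $P^T$-almost everywhere, and that $E_T[\phi]=E_S[\phi^2]\le\beta^2$. The left side of (5) is therefore at most $c_\psi^2\beta^2N(\lambda)/(n\lambda)$. Take $\lambda$ to be a large multiple of $\beta^2D/n$, $(\beta^2/n)^{2r/(2r+1)}$ or $\beta^2\log n/n$.

The TIRW critical radius satisfies $\beta^2\log^2n\sum_j\min\{\delta_n^2,\mu_j\}\lesssim n\delta_n^4$. Hence $\beta^2N(\delta_n^2)\log^2n\lesssim n\delta_n^2$. Since $N(\delta_n^2/\log n)\le N(\delta_n^2)\log n$, a large constant multiple of $\delta_n^2/\log n$ satisfies (5). Theorem 2 then gives the bound $O(\delta_n^2)$. ∎

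### A.5 Proof of Theorem 3

In (i) and (ii), let $y=f^*(x)+\xi$ with independent $\xi\sim\mathcal N(0,1)$. The second derivative of $u\mapsto E|\xi-u|$ is twice the standard normal density, so Assumptions 2 and 3 hold with absolute constants.

**Proof of (i).** Let $\mathcal X=\{0\}\cup([d]\times[M])$ and $K(x,x')=\mathbf 1\{x=x'\ne0\}$, so that $\mathcal H_K$ is Euclidean $\mathbb R^{dM}$. The source puts mass $p$ on each $(j,l)$, and the rest, at least $1/2$, on $0$.

For $z\in[M]^d$, let $f_z=d^{-1/2}\sum_j\mathbf 1_{\{(j,z_j)\}}$, a unit vector. The corresponding target puts mass $\alpha p$ on each $(j,z_j)$ and the rest on $0$. Its ratio is at most $\max\{\alpha,2\}=\alpha$, and both spectra are as stated.

Draw $z$ uniformly. Let $n_{jl}$ be the number of inputs equal to $(j,l)$, and put

$$
\Lambda_{jl}=\exp\sum_{i:\,x_i=(j,l)}\Big(\frac{y_i}{\sqrt d}-\frac1{2d}\Big).
$$

The posterior probability of $z_j=l$ is $\pi_{jl}=\Lambda_{jl}/\sum_{l'}\Lambda_{jl'}$. Let $E_0$ denote expectation under $f^*=0$. Under this law and given the inputs, the $\Lambda_{jl}$ are independent, and $\Lambda_{jl}^t$ has mean $\exp\{t(t-1)n_{jl}/(2d)\}$. By symmetry and the AM–GM inequality,

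$$
\begin{aligned}
E\sum_l\pi_{jl}^2=E\pi_{j,z_j}=E_0\frac{\Lambda_{j1}^2}{\sum_l\Lambda_{jl}}
&\le\frac1ME_0\Big[\Lambda_{j1}^{2-1/M}\prod_{l\ge2}\Lambda_{jl}^{-1/M}\Big]\\
&\le\frac1ME\exp\Big(\frac{n_{j1}}d+\sum_{l\ge2}\frac{n_{jl}}{Md}\Big)\le\frac1M\Big(1+\frac{4p}d\Big)^n\le M^{-7/8}.
\end{aligned}
$$

The last line uses the multinomial generating function and $e^u-1\le2u$ on $[0,1]$. Thus the posterior mean $m$ of $f_z$ satisfies $E\|m\|_2^2\le M^{-7/8}$.

Let $\theta\in\mathbb R^{dM}$ list the values of $\bar f$ at the nonzero points. The first inequality in the event of (i) implies $\|\theta\|_2\le2M^{3/8}$. The second implies $\langle\theta,f_z\rangle\ge1/2$. Write $|\theta|$ for the entrywise absolute value. By Markov's inequality and conditioning on the data, the probability of the event, averaged over $z$, is at most

$$
2E\big[\mathbf 1\{\|\theta\|_2\le2M^{3/8}\}\langle|\theta|,m\rangle\big]\le4M^{3/8}M^{-7/16}=4M^{-1/16}.
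$$

Some $z$ therefore satisfies the bound. ∎

**Proof of (ii).** Let $\mathcal X=[d]$, let $P^T$ be uniform, and let $K(x,x')=\sum_j\mu_j\psi_j(x)\psi_j(x')$, where the $\psi_j$ are the Walsh functions. The source puts mass $s=2/(\beta^2d^2)$ on the point $1$ and spreads the rest uniformly. Then $\phi\le1$ away from that point, so $E_S[\phi^2]=E_T[\phi]\le1/(d^2s)+1\le\beta^2$.

Let $\Delta=\min\{\mu_d,\beta^2d\log n/(2n)\}$, $f_0=0$ and $f_1=\sqrt{d\Delta}\,\mathbf 1_{\{1\}}$. We have $\|f_1\|_T^2=\Delta$ and $\|f_1\|_K^2\le\Delta/\mu_d\le1$. The Kullback–Leibler divergence between the two sample laws is $nsd\Delta/2\le\frac12\log n$. By the Bretagnolle–Huber inequality, every test errs with probability at least $n^{-1/2}/4$ under one of them. Apply this to the test that selects the function closer to $\bar f$ in $\|\cdot\|_T$. ∎

**Proof of (iii).** Write $|F|$ for the Lebesgue measure of a set $F$, and let $s=1/(14\sqrt n)$. For $\theta\in\{-s,s\}$, define the probability measure

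$$
Q_\theta=\tfrac14\mathrm{Leb}_{[-1,1]}+s\delta_s+s\delta_{-s}+\big(\tfrac14-s+\tfrac{3\theta}4\big)\delta_2+\big(\tfrac14-s-\tfrac{3\theta}4\big)\delta_{-2}.
$$

It puts mass $(1-s)/2$ strictly on each side of $\theta$. Its atoms at $\pm2$ have mass at least $1/8$, so $\chi^2(Q_s,Q_{-s})\le36s^2$. By Pinsker's inequality, the two laws $\mathbb P_\theta=(P^S\otimes Q_\theta)^{\otimes n}$ are within $1/3$ in total variation.

The sets $F_\theta=\{x:|\bar f(x)-\theta|\ge s\}$, for $\theta=\pm s$, cover $[0,1]$. Hence we can fix $\theta$ with $\mathbb P_\theta(|F_\theta|\ge1/2)\ge1/3$.

For $U\subset[0,1]$, let $y=\theta$ when $x\in U$, and let $y\sim(Q_\theta-s\delta_\theta)/(1-s)$ otherwise. The latter law has median $\theta$ and dominates $\frac14\mathrm{Leb}_{[-1,1]}$. So Assumption 2 holds with $f^*\equiv\theta$ and $c_0=1/4$. On $U$, the conditional excess risk at $t$ equals $|t-\theta|$.

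Divide $[0,1]$ into $M$ equal cells, and include each in $U$ independently with probability $s$. When the inputs occupy distinct cells, the responses are independent with law $Q_\theta$. The sample law therefore tends to $\mathbb P_\theta$ in total variation as $M\to\infty$.

Given the sample, the unvisited cells are still included independently with probability $s$. By Chebyshev's inequality, $|U\cap F_\theta|-s|F_\theta|\to0$ and $|U|\to s$ in probability. For large $M$, there is thus a fixed $U$ with $|U|\le2s$ under which $|U\cap F_\theta|\ge s/4$ has probability at least $1/4$.

Take $\phi$ proportional to $1+s^{-1/2}\mathbf 1_U$. The normalizing constant lies in $[1,2]$, so $E_S[\phi^2]\le2+2|U|/s\le6$. On the event above,

$$
\mathcal E_T(\bar f)\ge\tfrac12s^{-1/2}\cdot s\cdot|U\cap F_\theta|\ge s^{3/2}/8.\qquad∎
$$

**Parameter choices for Section 3.3.** Suppose $\alpha d^2\le n^{1-\eta}$ for a fixed $\eta>0$, and take $M=\lceil n^{\eta/2}\rceil$. Then (i) applies for large $n$, and $p\asymp d\log n/n$.

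For the target $P^S$ and $\lambda=\sqrt M\,p$, we have $N(\lambda)\le d\sqrt M$, and (5) holds for large $n$. Each of Theorems 1 and 2 then promises source error $O(\sqrt M\,p\log n)=o(M^{3/4}p)$. By (i), a source-only estimator with this guarantee has error at least $\alpha p/4\asymp\alpha d\log n/n$ on some shifted target, with probability tending to one. For that target, $N(\lambda)\le d$ and (5) holds with $\lambda=2\alpha d/n$. So neither theorem can hold with $o(\log n)$.

For the three classes, take $d=D$, $d=\lfloor(n/(\alpha\log n))^{1/(2r+1)}\rfloor$ and $d=\lfloor\frac\epsilon2\log n\rfloor$. Each choice satisfies $\alpha d^2\le n^{1-\eta}$ for some $\eta>0$ and large $n$. The last two give $\alpha p\le d^{-2r}$ and $\alpha p\le e^{-d}$, so the targets lie in the stated classes.

In (ii), take $d$ to be the largest power of two not exceeding these values, with $\beta^2$ in place of $\alpha$. Take $\mu_j=1/d$, $\mu_j=j^{-2r}/\sum_{l\ge1}l^{-2r}$ and $\mu_j=e^{-j}$, respectively. The resulting lower bounds have order $\beta^2D\log n/n$, $(\beta^2\log n/n)^{2r/(2r+1)}$ and $\beta^2\log^2n/n$. They apply at confidence $1-n^{-a}$ because $n^{-1/2}/4>n^{-a}$ for $n>16$.

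### A.6 Proof of Theorem 4

In the first case, take $w=\phi$ and $\gamma=\alpha$, so that $V_w\le\alpha N(\lambda)$. In the second, take $w$ and $\gamma=n\lambda$ from the proof of Theorem 2, so that $V_w\le n\lambda$. Inequality (11) holds in both cases.

Let $\nu_0=n\lambda+C_0\max\{\gamma,1\}\log n$, where $C_0\ge1$ is the constant of Lemma 4 at exponent $a+1$. Apply that lemma to the source inputs with weight $w$, and to the target inputs with weight one. Together with (11), it gives

$$
\tfrac12(n\Sigma_T+\nu_0)\preceq G^T+\nu_0\preceq\tfrac32(n\Sigma_T+\nu_0)\preceq3(n\Sigma_w+\nu_0)\preceq6(G_w+\nu_0),
$$

and $V(w,\nu_0)\le4V_w+2\gamma$. Hence $(6w,6\nu_0)$ is feasible in (6), with value at most $C(\nu_0+V_w)$.

Condition on both input samples, and apply Lemma 1 to $(\hat v,\hat\nu)$ with $t=(a+1)\log n$. For $g=\tilde f_{\hat v}-f^*$,

$$
n\|g\|_T^2\le2\langle g,G^Tg\rangle+8\nu_0\le2|g|_{\hat v}^2+8\hat\nu+8\nu_0\le C(\nu_0+V_w).
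$$

The total failure probability is at most $3n^{-a-1}\le n^{-a}$. Substituting the two choices of $\gamma$ and the bounds on $V_w$ proves the theorem. ∎
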